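# New Q-Newton's method on spheres and Grassmannians needs no line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong defined New Q-Newton's method on Riemannian manifolds, described its limit assuming that it converges, and tested it on a quadratic form on the sphere. We ask whether, for eigenvalue problems, the radius $r$ of the Strong local retraction is by itself enough to force descent and convergence, with one value of $r$ for all matrices and all dimensions. The answer is yes. Below, $A$ is a real symmetric $m\times m$ matrix, and the Hessian is shifted only where it is singular.

**Theorem.** For trace minimisation on $Gr(p,m)$, where $2\le p\le m-2$, the method is a descent method for every $A$ if and only if $r\le 2\cdot3^{1/4}$. If $r<2\cdot 3^{1/4}$ and $A$ has simple eigenvalues, it converges from every initial point, and from almost every initial point it converges cubically to the global minimum.

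**Theorem.** On the sphere, for every $A$, every finite $r$ and every initial point, the method has the same limit as the gradient flow. From a random initial point it gains $b$ bits of accuracy in $O(m+b)$ steps with high probability, whatever the gaps between the eigenvalues. The linear term in $m$ cannot be improved in the worst case.

## 0.1. Introduction

Newton's method is attracted by every non-degenerate critical point. A well-known remedy is to replace the Hessian by its absolute value [8]. New Q-Newton's method [18] does this after shifting the Hessian to make it invertible. Its Riemannian version was introduced by Truong [16]. There, steps are shortened to length less than $r/2$, where $r$ is the radius on which the retraction is given. The method never evaluates the cost function.

The main theorem on this method in [16] assumes that the sequence converges. Later convergence results for methods of this type add a safeguard:

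- Backtracking New Q-Newton's method [17] uses Armijo's line search.
- Paternain, Mokhtari and Ribeiro [14] use line search, truncation of small eigenvalues, and noise. Their iteration bound deteriorates as the critical points approach degeneracy.
- Simpson and Becker [15] use steps of negative curvature, and a regularisation tuned to the Lipschitz constant of the Hessian, either directly or by line search.

For eigenvalue problems there is also a classical literature. Newton's method on the sphere, with the projection retraction, is Rayleigh quotient iteration (see [9]). By work of Parlett and Kahan (see [13]) and of Batterson and Smillie [6], it converges from almost every initial point, but not from every one, and any eigenvector can be the limit. On Grassmannians, several Newton-like iterations converge cubically near an invariant subspace [2, 3, 9], see also [10], and [3] studies heuristics for improving their global behaviour. Trust-region methods [1, 5] converge globally by controlling the ratio of actual to predicted decrease.

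In the experiments of [16], the method finds the smallest eigenvalue with the constant radius $r=\pi$ and no safeguard. This suggests a question.

**Question.** For eigenvalue problems, is there a radius $r$, independent of the matrix and of the dimension, for which Riemannian New Q-Newton's method always descends and converges?

Taylor's formula does not decide this. When the Hessian is nearly singular, a step of length comparable to $r$ can have an arbitrarily small predicted decrease, which the usual cubic error bound exceeds.

Here are the simplest forms of our answer. In both, the first shift parameter is $\delta_0=0$, as in the experiments of [16], and the other hyperparameters are any of those allowed in Subsection 0.3. Put
$$r_*=2\cdot3^{1/4}=2.632\ldots$$

**Theorem 0.1.** *Let $2\le p\le m-2$, and let $f(X)=\frac12\operatorname{tr}(P_XA)$ on $Gr(p,m)$, where $P_X$ is the orthogonal projection onto $X$. The method decreases $f$ at every non-critical point, for every $A$, if and only if $r\le r_*$. If $r<r_*$ and $A$ has simple eigenvalues, it converges from every initial point, and from almost every initial point it converges cubically to the global minimum.*

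**Theorem 0.2.** *Let $f(x)=\frac12\langle Ax,x\rangle$ on $S^{m-1}$, and let $0<r<\infty$. Given $x_0$, let $\Pi$ be the projection onto the lowest eigenspace of $A$ which is not orthogonal to $x_0$. Then $x_n$ converges cubically to $\Pi x_0/\|\Pi x_0\|$. For almost every $x_0$ and all $n$,*
$$f(x_n)-\min f\le 2^{\kappa m-n/2}\,\frac{f(x_0)-\min f}{\|\Pi x_0\|},$$
*where $\kappa$ is independent of $m$, $A$ and $x_0$. On the other hand, there is a non-empty open set of pairs $(A,x_0)$ with $\|\Pi x_0\|>1/2$ for which $m-2$ steps do not halve the error.*

Theorem 0.1 is contained in Theorems 0.9 and 0.10, which also treat multiple eigenvalues. Theorem 0.2 is contained in Theorems 0.11 and 0.14. No hyperparameter in these two statements is random, so for these cost functions they also answer Question 2 of [16].

The next two subsections fix notation and recall the algorithm. Subsection 0.4 treats Grassmannians and Subsection 0.5 the sphere. We then compare with the experiments of [16] and list some questions.

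**Remarks.** A step of the method uses the spectral decomposition of the Hessian, so we do not propose it as a competitor to standard eigenvalue solvers. Our purpose is to determine the global behaviour of a general optimisation method on a basic non-convex problem. We prove that $r_*$ is sharp for descent. We do not know whether it is sharp for convergence.

## 0.2. Preliminaries on Grassmannians

We refer to [9, 10] for background. Throughout, $A$ is real, symmetric and not scalar, $1\le p\le m-1$, and $q=m-p$. Matrices carry the Frobenius inner product and norm. A null set is a set of Lebesgue measure $0$.

The tangent space at $X\in Gr(p,m)$ is $\operatorname{Hom}(X,X^\perp)$. With respect to $X\oplus X^\perp$, write
$$A=\begin{pmatrix}B&G^T\\G&C\end{pmatrix}.$$
The gradient of $f(X)=\frac12\operatorname{tr}(P_XA)$ is $G$, and its Hessian is $HZ=CZ-ZB$. The eigenvalues of $H$ are the differences $c_i-b_j$ of the eigenvalues of $C$ and $B$.

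Let $R_X(Z)$ be the graph of $Z$. With any constant radius $r$, this is a Strong local retraction in the sense of [16]. For $p=1$ it lifts to the retraction $R_x(v)=(x+v)/\sqrt{1+\|v\|^2}$ of the sphere, called Way 1 in [16].

The graph and its orthogonal complement have the orthonormal bases $\binom IZ(I+Z^TZ)^{-1/2}$ and $\binom{-Z^T}{I}(I+ZZ^T)^{-1/2}$. Hence, with $\psi(Z)=Z(I+Z^TZ)^{-1}$,
$$f(R_X(Z))-f(X)=\langle\psi(Z),\,G+\tfrac12HZ\rangle,\tag{1}$$
$$G(R_X(Z))=(I+ZZ^T)^{-1/2}\,(G+HZ-ZG^TZ)\,(I+Z^TZ)^{-1/2}.\tag{2}$$
For $p=1$, identity (1) is the basis of the implicit trust-region eigensolver in [5].

By a *reflection* we mean a symmetric matrix whose square is $I$. For all but finitely many $t$, the matrices $S_t=\operatorname{sgn}(C-t)$ and $T_t=\operatorname{sgn}(B-t)$ are reflections. Checking entry by entry in eigenbases of $B$ and $C$ gives
$$HZ=\frac12\int_{\mathbb R}(S_tZ-ZT_t)\,dt,\qquad |H|Z=\frac12\int_{\mathbb R}(Z-S_tZT_t)\,dt.\tag{3}$$
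Our use of (3) is in the spirit of non-commutative Dirichlet forms [4].

The critical set $\mathcal C$ consists of the invariant subspaces of $A$. It is a finite disjoint union of products of Grassmannians of eigenspaces, and its tangent space is $\ker H$. Thus $f$ has finitely many critical values, and $\|G(X)\|$ is comparable to $d(X,\mathcal C)$. At a critical point which is not a global minimum, some $c_i-b_j$ is negative. If $A$ has simple eigenvalues, then $f$ is Morse.

We need the Stable-Center manifold theorem in the following form. See [11, Theorem 5.1], as stated in [12, Theorem 5].

**Theorem 0.3.** *Let $F$ be $C^1$ near a fixed point at which $DF$ has an eigenvalue of modulus greater than $1$. Then that point has a neighbourhood $\mathcal U$ such that the points whose forward orbit stays in $\mathcal U$ form a null set.*

## 0.3. New Q-Newton's method on Grassmannians

The following is the algorithm of [16], with a constant radius and non-negative shifts.

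**Definition (Riemannian New Q-Newton's method).** Fix $0<r<\infty$, $\alpha>1$, and distinct numbers $\delta_0,\ldots,\delta_{pq}\ge0$. Fix a strictly increasing sequence $\gamma_j\to\infty$ with $\gamma_0=0$, $\gamma_1=1$ and $\gamma:=\inf_{j\ge1}\gamma_j/\gamma_{j+1}>0$. Put $F(X)=X$ on $\mathcal C$. Elsewhere:

- Let $\epsilon=\delta_j\|G\|^\alpha$, with the first $j$ for which $H+\epsilon$ is invertible.
- Let $V=|H+\epsilon|^{-1}G$.
- If $\gamma_jr/2\le\|V\|<\gamma_{j+1}r/2$, let $\lambda=1/\gamma_{j+1}$ and $W=\lambda V$.
- Let $F(X)=R_X(-W)$.

The iteration is $X_{n+1}=F(X_n)$.

Thus $\|W\|<r/2$, and either $\lambda=1$ or $\|W\|\ge\gamma r/2$. If $L$ is a uniform bound for the operator norm of $H+\epsilon$, then
$$\|W\|\ge\min\{\|G\|/L,\ \gamma r/2\}.\tag{4}$$

On Grassmannians we will work under either of two conditions:

**(a)** $A$ has simple eigenvalues.

**(b)** $A$ is arbitrary, all $\delta_j$ are positive, and $\alpha<2$.

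**Lemma 0.4.** *Assume (a) or (b). Near $\mathcal C$ the algorithm selects $\delta_0$ and $\lambda=1$, we have $\|V\|=O(\|G\|)$, and $F$ is $C^1$. On $\mathcal C$ we have $DF=I-\operatorname{sgn}H$. At non-critical points near a global minimum, $H+\epsilon$ is positive definite.*

*Proof.* The function $\epsilon=\delta_0\|G\|^\alpha$ is $C^1$ because $\alpha>1$. In case (a), $H$ is invertible on $\mathcal C$, and all the claims follow.

In case (b), put $t=d(X,\mathcal C)$. Near $\mathcal C$, let $E$ be the spectral projection of $H$ for the eigenvalues which vanish on $\mathcal C$. It is smooth, since the other eigenvalues stay away from $0$.

For $X_*\in\mathcal C$, the matrix $2P_{X_*}-I$ commutes with $A$. It induces an isometry preserving $f$, given by $Z\mapsto-Z$ in the chart $R_{X_*}$. In this chart $EH$ is therefore even and $EG$ is odd. At $X_*$ both $EH$ and the derivative of $EG$ vanish. By Taylor's formula and compactness,
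$$EH=O(t^2),\quad\nabla(EH)=O(t),\quad EG=O(t^3),\quad\nabla(EG)=O(t^2).$$

Now $\epsilon$ is comparable to $t^\alpha$, which dominates $t^2$, and $\nabla\epsilon=O(t^{\alpha-1})$. So $H+\epsilon$ is invertible, it is positive on the range of $E$, and
$$V=|H+E+\epsilon|^{-1}(I-E)G+(EH+\epsilon)^{-1}EG.$$
The first term is $C^1$, with derivative $\operatorname{sgn}H$ on $\mathcal C$. The second is $O(t^{3-\alpha})$, with derivative $O(t^{2-\alpha})$, so it is $C^1$ with derivative $0$ on $\mathcal C$. The claims follow. ∎

## 0.4. Main results and proofs

Four preparatory results come first. The constant $r_*$ originates in the following trace inequality.

**Lemma 0.5.** *Let $S,T$ be reflections of the same size, and put $U=(S-T)/2$ and $M=(S+T)/2$. For $\Sigma$ positive semi-definite, put $E_+=U\Sigma+\Sigma U$ and $E_-=M\Sigma-\Sigma M$. Then*
$$\langle\Sigma,E_+\rangle\le\tfrac12\|E_+\|^2+\tfrac12\|E_-\|^2,\qquad \langle\Sigma,E_+\rangle\le\|E_+\|^2+\tfrac14\|E_-\|^2.$$

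*Proof.* The matrices $E_+$ and $E_-$ are the symmetric and skew parts of $E=S\Sigma-\Sigma T$. Since $SET=-E$, we have $2\langle\Sigma,E_+\rangle=\langle E,SE\rangle\le\|E\|^2$. This is the first inequality.

For the second, note that $U^2+M^2=I$ and $UM=-MU$. For $a\in[-1,1]$, let $\Pi_a$ be the projection onto $\ker(U-a)$, and put $n_{ab}=\|\Pi_a\Sigma\Pi_b\|$. Then
$$\|E_+\|^2=\sum(a+b)^2n_{ab}^2,\qquad\langle\Sigma,E_+\rangle=\sum(a+b)n_{ab}^2,$$
$$\tfrac12\|E_-\|^2=\sum\Big(1-\frac{a^2+b^2}2\Big)n_{ab}^2-\langle M\Sigma M,\Sigma\rangle.$$
The block $\Pi_aM\Sigma M\Pi_b=M\Pi_{-a}\Sigma\Pi_{-b}M$ has norm $d_{ab}\,n_{-a,-b}$, where $d_{ab}^2=(1-a^2)(1-b^2)$. Since $\Sigma$ is positive semi-definite, we also have
$$\sum ab|ab|\,n_{ab}^2=\operatorname{tr}\big((\Sigma^{1/2}U|U|\Sigma^{1/2})^2\big)\ge0.$$
Subtracting half of this sum and using the Cauchy–Schwarz inequality, we get
$$2\|E_+\|^2+\tfrac12\|E_-\|^2-2\langle\Sigma,E_+\rangle\ge\sum\Big[\big(1+y-2(a+b)\big)n_{ab}^2-d_{ab}\,n_{ab}\,n_{-a,-b}\Big],$$
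where $y=\frac32(a+b)^2+z-\frac12z|z|$ and $z=ab$.

Pair the terms $(a,b)$ and $(-a,-b)$. Since $1+y>0$, the resulting binary quadratic form is non-negative provided that
$$(1+y)^2-4(a+b)^2-d_{ab}^2=y^2-z|z|-z^2$$
is non-negative. For $z\le0$ this expression equals $y^2$. For $z>0$ we have $(a+b)^2\ge4z$, so $y\ge6z$ and it is positive. ∎

Put $\tau(W)=1$ if $W$ has rank at most $1$, and $\tau(W)=1-\|W\|^4/3$ otherwise.

**Lemma 0.6.** *Let $W$ be a $q\times p$ matrix with $\tau=\tau(W)\ge0$, and let $S,T$ be reflections of sizes $q,p$. Then*
$$2\langle\psi(W),W-SWT\rangle-|\langle\psi(W),SW-WT\rangle|\ge\frac{\tau\,\langle W,W-SWT\rangle}{(1+\|W\|^2)^3}.$$

*Proof.* Since $(S,T)$ may be replaced by $(-S,-T)$, we can drop the absolute value. Make $W$ square by adding zero rows or columns, and extend $S$ or $T$ by the identity. By the singular value decomposition we may assume that $W=\operatorname{diag}(\sigma_i)$, with $\sigma_i=\tan\theta_i$ and $0\le\theta_i<\pi/2$. Then $\psi(W)=\operatorname{diag}(\sin\theta_i\cos\theta_i)$.

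Use the notation of Lemma 0.5 with $\Sigma=\operatorname{diag}(\sin\theta_i)$. Then $\langle\psi(W),SW-WT\rangle=\langle\Sigma,E_+\rangle$. Symmetrising in $i,j$ gives
$$2\langle\psi(W),W-SWT\rangle=\|E_+\|^2+\|E_-\|^2-\sum_{i\ne j}S_{ij}T_{ij}\,\sigma_i\sigma_j(\cos\theta_i-\cos\theta_j)^2.$$
Here $S_{ij}T_{ij}\le M_{ij}^2$, and $\|E_-\|^2=\sum M_{ij}^2(\sin\theta_i-\sin\theta_j)^2$. So the last sum is at most $\eta\|E_-\|^2$, where
$$\eta=\max_{i\ne j}\ \sigma_i\sigma_j\tan^2\frac{\theta_i+\theta_j}2.$$
In rank at most $1$ we have $\eta=0$. In general, both $\sigma_i\sigma_j$ and, by convexity, $\tan^2\frac{\theta_i+\theta_j}2$ are at most $(\sigma_i^2+\sigma_j^2)/2$. Thus $\eta\le\|W\|^4/4$, and in all cases $\eta\le\frac34(1-\tau)$.

Combining the two inequalities of Lemma 0.5 with weights $\tau$ and $1-\tau$ gives
$$\langle\Sigma,E_+\rangle\le\big(1-\tfrac\tau2\big)\|E_+\|^2+\tfrac{1+\tau}4\|E_-\|^2.$$
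Hence the left side of the lemma is at least
$$\frac\tau2\big(\|E_+\|^2+\|E_-\|^2\big)=\frac\tau2\sum\Big[U_{ij}^2(\sin\theta_i+\sin\theta_j)^2+M_{ij}^2(\sin\theta_i-\sin\theta_j)^2\Big].$$
With $\sigma_i$ in place of $\sin\theta_i$, the same sum equals $\|SW-WT\|^2=2\langle W,W-SWT\rangle$. The lemma follows, because the odd function $\sigma/\sqrt{1+\sigma^2}$ has slope at least $(1+\|W\|^2)^{-3/2}$ for $|\sigma|\le\|W\|$. ∎

The next lemma handles long steps which hardly change $f$. It plays the role of the monotonicity of residuals in the Parlett–Kahan theorem.

**Lemma 0.7.** *If $HZ=0$, then $\|G(R_X(Z))\|\le\|G(X)\|$. If moreover $Z\ne0$ and $A$ has simple eigenvalues, the inequality is strict.*

*Proof.* Make $Z$ and $G$ square by adding zeros, and assume that $Z=\operatorname{diag}(\tan\theta_i)$ as above. By (2), the entries of the symmetric part of $G$ are multiplied by $\cos(\theta_i+\theta_j)$, and those of the skew part by $\cos(\theta_i-\theta_j)$. This gives the inequality.

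If equality holds, then $Z$ annihilates the symmetric part and commutes with the skew part. Therefore $G^TZ+Z^TG=0$ and $GZ^T+ZG^T=0$. Together with $CZ=ZB$, this says that the skew matrix $\begin{pmatrix}0&-Z^T\\Z&0\end{pmatrix}$ commutes with $A$. If $A$ has simple eigenvalues, every matrix commuting with it is symmetric, so $Z=0$. ∎

Next we prove the Lusin $(N^{-1})$ property. Step 1 below adapts the argument of [16], in which the shift is sent to infinity. That argument cannot reach a prescribed value such as $\delta_0=0$, which is the purpose of Steps 2 and 3.

**Theorem 0.8.** *Assume (a) or (b). There is a countable set $\Delta\subset(0,\infty)$, depending on $A,p,\alpha$ and $\{\gamma_j\}$, such that for $\delta_0\notin\Delta$ the preimage under $F$ of every null set is null. In particular, this holds in case (a) with $\delta_0=0$.*

*Proof.* Let $\mathcal N$ be the open set of non-critical points where $H+\delta_0\|G\|^\alpha$ is invertible. On $\mathcal N$ the maps $F_\lambda(X)=R_X(-\lambda V(X))$ are real analytic. By the inverse function theorem, it suffices to show that $\mathcal N$ has full measure and that, for each $\lambda\in\{1/\gamma_j:j\ge1\}$, the Jacobian of $F_\lambda$ is non-zero almost everywhere.

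The projection onto the graph of $Z$ is rational in $Z$, with denominator $\det(I+Z^TZ)$. So for a vector field $Z$, the squared Jacobian of $X\mapsto R_X(Z(X))$ is locally a rational function of $(Z,\nabla Z)$, with analytic coefficients and a positive denominator. It equals $1$ at $(0,0)$.

*Step 1: positive $\delta_0$.* Fix $X\notin\mathcal C$. The values $\delta$ for which $H(X)+\delta\|G(X)\|^\alpha$ is invertible form finitely many intervals. On each of them, the germ of $V$ at $X$ is
$$J(H+\delta\|G\|^\alpha)^{-1}G,$$
where $J$ is an analytic field of reflections independent of $\delta$. The value and derivative at $X$ of this expression are rational in $\delta$, and tend to $0$ as $\delta\to\infty$. The squared Jacobian at $X$ is therefore the restriction of a rational function with limit $1$ at infinity, and has finitely many zeros.

Let $\Delta$ collect the positive exceptional values, for all $\lambda$ and for $X$ in a countable dense set. For positive $\delta_0\notin\Delta$, the analytic functions in question are non-zero on a dense set, hence almost everywhere.

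*Step 2: $\delta_0=0$, reduction to critical points.* Now (a) holds. The analytic function $\det H$ is non-zero on $\mathcal C$, so $\mathcal N$ has full measure. Let $\mathcal S\supset\mathcal C$ be the open set where both $B$ and $C$ have simple eigenvalues. We claim that its complement, which is semi-algebraic, has codimension at least $2$. By symmetry it is enough to consider $B$.

The subspaces containing a given eigenvector of $A$ form a Grassmannian of positive codimension. On it the discriminant of $B$ is not identically zero, as one sees at a critical point. This part of the complement thus has codimension at least $2$.

If $X$ contains no eigenvector, then $G$ is injective on $\ker(B-\theta)$ for each $\theta$. The form $A-\theta$ on the graph of $Z$ is $B-\theta+G^TZ+Z^TG+O(\|Z\|^2)$, and the restriction of $G^TZ+Z^TG$ to $\ker(B-\theta)$ can be any symmetric form. By transversality, for fixed $\theta$ the condition $\dim\ker(B-\theta)\ge2$ has codimension at least $3$. Letting $\theta$ vary proves the claim.

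So $\mathcal S$ is connected and has full measure. On it the ordered eigenvalues $b_j,c_i$ and their eigenprojections are analytic. For an array of signs $\omega=(\omega_{ij})$, let $V_\omega$ have entries $\omega_{ij}G_{ij}/(c_i-b_j)$ in the eigenbases. The squared Jacobian of $X\mapsto R_X(-\lambda V_\omega)$ is locally a quotient of analytic functions on $\mathcal S$. It therefore vanishes either identically or only on a null set.

Near each point of $\mathcal S\cap\mathcal N$ we have $V=V_\omega$, with $\omega_{ij}=\operatorname{sgn}(c_i-b_j)$. This array records an interleaving of the $b_j$ with the $c_i$, and every interleaving occurs at a critical point. It remains to show that the Jacobian of $F_\lambda$ is not identically zero near any critical point $X_*$.

*Step 3: the Jacobian near $X_*$.* For $\lambda<1$, the derivative $I-\lambda\operatorname{sgn}H$ at $X_*$ is invertible. Let $\lambda=1$.

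The map $\phi(Z)=ZZ^TZ$ is the gradient of the strictly convex function $\frac14\operatorname{tr}((Z^TZ)^2)$, and $\phi(SZT)=S\phi(Z)T$ for reflections $S,T$. Hence
$$2\langle\phi(Z),Z-SZT\rangle=\langle\phi(Z)-\phi(SZT),\,Z-SZT\rangle>0\quad\text{unless }Z=SZT.$$
By (3), $\langle\phi(Z),|H|Z\rangle>0$ whenever $|H|Z\ne0$. By compactness, $\langle\phi(Z),|H|Z\rangle\ge c\|Z\|^4$ near $X_*$, with $c>0$.

Suppose that $F_1(X)=X_*$ for points $X\ne X_*$ arbitrarily close to $X_*$. Put $N=|H|-H$. Since $G=|H|V$, formula (2) gives $NV=VG^TV=O(\|V\|^3)$. The non-zero eigenvalues of $N$ are bounded away from $0$, so $\langle NV,V\rangle=O(\|NV\|^2)=O(\|V\|^6)$. But
$$\langle NV,V\rangle=\langle VG^TV,V\rangle=\langle\phi(V),|H|V\rangle\ge c\|V\|^4,$$
a contradiction.

Thus, in the chart $R_{X_*}$, the map $F_1$ has an isolated zero at $0$. It is odd, by the symmetry used in Lemma 0.4. By Borsuk's theorem its local degree is odd, so the image of a small ball contains a neighbourhood of $0$. By Sard's theorem its Jacobian is not identically zero. ∎

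We can now prove the main results for Grassmannians.

**Theorem 0.9 (Descent).** *Let $A$ be arbitrary.*

*1) If $X\notin\mathcal C$ and $\tau(W)\geq 0$, then*
$$f(X)-f(F(X))\ge\frac{\tau(W)\,\langle G,W\rangle}{2(1+\|W\|^2)^3}+\frac{\epsilon\|W\|^2}{2(1+\|W\|^2)}.\tag{5}$$
*In particular, $f(F(X))<f(X)$ for all $X\notin\mathcal C$ if $r\le r_*$ or $\min\{p,q\}=1$.*

*2) If $p,q\ge2$ and $r>r_*$, then $f(F(X))>f(X)$ on a non-empty open set of pairs $(A,X)$, whatever the other hyperparameters.*

*Proof.* 1) Put $H_\epsilon=H+\epsilon$, so that $G=|H_\epsilon|W/\lambda$. By (1),
$$f(X)-f(F(X))=\frac1{2\lambda}\big\langle\psi(W),(2|H_\epsilon|-\lambda H_\epsilon)W\big\rangle+\frac\epsilon2\langle\psi(W),W\rangle.\tag{6}$$
Apply (3) with $C+\epsilon$ in place of $C$, and integrate Lemma 0.6. Since $\lambda\le1$ and $\langle W,|H_\epsilon|W\rangle=\lambda\langle G,W\rangle$, we obtain (5). Finally, $\langle G,W\rangle>0$, and $r\le r_*$ implies $\|W\|^4<3$.

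2) Let first $p=q=2$. Choose $\sigma$ with $\sqrt3<2\sigma^2<r^2/4$. For small $t>0$, the matrix
$$W=\begin{pmatrix}\sigma&\sqrt3\,t\\t&\sigma\end{pmatrix}$$
has $\|W\|<r/2$ and $\det W>\sqrt3/2$. Define $A$ by $B=\operatorname{diag}(1,-1)$, $C=B+hI$ with $h>0$ small, and $G=|H|W$.

If $\delta_0=0$, the step at $X$ is $W$, with $\lambda=1$. Now $\psi$ is the gradient of $\frac12\log\det(I+W^TW)=\frac12\log(1+\|W\|^2+(\det W)^2)$. So as $h\to0$, the right side of (6) tends to
$$\psi(W)_{12}W_{12}+3\psi(W)_{21}W_{21}=\frac{t^2(6-4\sqrt3\det W)}{\det(I+W^TW)}<0.$$

For larger $p,q$, extend $B$ and $C$ diagonally, keeping $H$ invertible, and extend $G$ by zeros. If $\delta_0>0$, multiply $A$ by a small positive number. Since $\alpha>1$, the effect of the shift on the step tends to $0$. In all cases the step is continuous near $(A,X)$, which gives an open set. ∎

**Theorem 0.10 (Convergence).** *Assume (a) or (b). Assume also that $r<r_*$ or $\min\{p,q\}=1$.*

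*1) For every $X_0$, the sequence $X_n$ converges to a critical point $X_\infty$.*

*2) If $X_\infty$ is a global minimum, then $d(X_{n+1},X_\infty)=O(d(X_n,X_\infty)^\beta)$. Here $\beta=3$ if $\delta_0=0$, and $\beta=\min\{3,1+\alpha\}$ otherwise.*

*3) If $\delta_0\notin\Delta$, then $X_\infty$ is a global minimum for almost every $X_0$.*

*Proof.* In 1) and 2) we may assume that no $X_n$ is critical.

1) The numbers $\tau(W_n)$ are bounded below by a positive constant. By (5), $\langle G_n,W_n\rangle\to0$ and $\epsilon_n\|W_n\|^2\to0$. We first show that $G_n\to0$. In case (b) this follows from (4) and $\epsilon_n\ge\|G_n\|^\alpha\min_j\delta_j$.

In case (a), we have $\|(H_n+\epsilon_n)W_n\|^2\le L\langle G_n,W_n\rangle$ and $\epsilon_nW_n\to0$, so $H_nW_n\to0$. Suppose that $\ell=\limsup\|G_n\|>0$. Take a subsequence along which $\|G_{n+1}\|\to\ell$ and $(X_n,W_n)\to(X,W)$. Then $H(X)W=0$, and
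$$\|G(X)\|\le\ell=\|G(R_X(-W))\|.$$
Lemma 0.7 forces $W=0$ and $\|G(X)\|=\ell$. This contradicts (4).

Thus $d(X_n,\mathcal C)\to0$, and Lemma 0.4 applies for large $n$. Let $f_\infty=\lim f(X_n)$. There are finitely many critical values, so $f(X_n)-f_\infty=O(\|G_n\|^2)$. Also, (5) gives $f(X_n)-f(X_{n+1})\ge c\|G_n\|^2$ with $c>0$. Hence $f(X_n)-f_\infty$, $\|G_n\|$ and $\|V_n\|$ decay geometrically, and $X_n$ converges.

2) For large $n$, the operator $H_n+\epsilon_n$ is positive definite, so $G_n-H_nV_n=\epsilon_nV_n$. By (2),
$$\|G_{n+1}\|\le\epsilon_n\|V_n\|+\|V_n\|^2\|G_n\|=O(\|G_n\|^\beta).$$
Summing the steps gives $d(X_n,X_\infty)=O(\|G_n\|)$. The reverse bound holds because $G$ is smooth.

3) At a critical point which is not a global minimum, $DF$ has the eigenvalue $2$. Cover the compact set of these points by finitely many neighbourhoods from Theorem 0.3. An orbit converging to such a point eventually enters one of finitely many null sets. By Theorem 0.8, the initial points of these orbits form a null set. ∎

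**Remark.** In case (a), the proofs of 1) and of the order $\min\{3,1+\alpha\}$ work whichever $\delta_j$ is used at each step, provided $H+\epsilon$ is invertible.

## 0.5. An application to the smallest eigenvalue: the limit and the number of steps

We now work on $S^{m-1}$, with any finite $r$, and write $g,v,w$ for $G,V,W$. Put $\rho=\langle Ax,x\rangle$. The next iterate is $x_+=(x-w)/\sqrt{1+\|w\|^2}$, and
$$(A-\rho)x=g,\qquad(A-\rho)z=Hz+\langle g,z\rangle x\quad\text{for }z\perp x.\tag{7}$$
So if $u=cx+z$, with $z\perp x$, is an eigenvector of $A$ with eigenvalue $\rho+a$, then
$$\langle g,z\rangle=ac,\qquad(H-a)z=-cg.\tag{8}$$

**Theorem 0.11.** *Let $A$ and $x_0$ be arbitrary, and let $\Pi$ be as in Theorem 0.2. Then $x_n$ converges to $u=\Pi x_0/\|\Pi x_0\|$, with the order $\beta$ of Theorem 0.10.*

*Proof.* Let $\mathcal K$ be the span of the vectors $A^jx_0$. If $x\in\mathcal K$, then $g\in\mathcal K$, the Hessian preserves $\mathcal K\cap x^\perp$, and it equals $A-\rho$ on $\mathcal K^\perp$. So the sequence stays in $\mathcal K$, where $A$ has simple eigenvalues. By Theorem 0.10 and the Remark, its steps are summable and it converges to an eigenvector in $\mathcal K$.

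Work in $\mathcal K$, where $u$ belongs to the smallest eigenvalue $a_1$. Let $x$ be non-critical with $c=\langle x,u\rangle>0$, and put $\mu=\rho-a_1$. The operator $H+\mu$ is the compression of $A-a_1$ to $x^\perp$. It is positive definite because $u\notin x^\perp$. By (8), $z=-c(H+\mu)^{-1}g$ and $\langle g,(H+\mu)^{-1}g\rangle=\mu$. Since $(H+\mu)^{-1}$ and $|H+\epsilon|^{-1}$ commute,
$$\langle x-w,u\rangle=c\Big(1+\lambda\big\langle(H+\mu)^{-1}g,\,|H+\epsilon|^{-1}g\big\rangle\Big)\ge c\,(1+\lambda\mu/L).\tag{9}$$

Hence $c_n=\langle x_n,u\rangle>0$ for all $n$. If the sequence reaches an eigenvector, that eigenvector is therefore $u$. Otherwise $w_n\to0$, and $\lambda_n=1$ eventually. If $\lim\mu_n>0$, then (9) makes $c_n$ grow geometrically, which is impossible. So the limit is $u$.

The order of convergence follows from Theorem 0.10 and the Remark. For $\delta_0=0$, note that $\rho_n$ is strictly decreasing, so it is eventually not an eigenvalue of $A$. The full Hessian is then invertible for large $n$, and $\epsilon_n=0$. ∎

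The point $u$ is also the limit of the gradient flow $e^{-tA}x_0/\|e^{-tA}x_0\|$.

From now on $\delta_0=0$. To count the steps we need two lemmas.

**Lemma 0.12.** *Let $x$ be non-critical with $H$ invertible, and put $s=\langle g,v\rangle$.*

*1) We have $\lambda s/(1+\|w\|^2)\le\rho-\rho_+\le3\lambda s$.*

*2) Let $u$ be an eigenvector with eigenvalue $\rho+a$, where $a\ne0$, and let $c=\langle x,u\rangle$. Then $|\langle v,u\rangle-c\operatorname{sgn}a|\le|c|s/|a|$. If $a<0<c$, then also $\langle v,u\rangle\le-c+c\langle g,H^{-1}g\rangle/|a|$.*

*3) The component of $x$ along the eigenvalues at distance at least $d>0$ from $\rho$ has squared norm at most $2s/d$.*

*4) If $\rho$ is not an eigenvalue, then $\|v\|$ is the tangent of the angle between the lines spanned by $x$ and $(A-\rho)^{-1}x$.*

*Proof.* 1) Use (1) and $|\langle Hv,v\rangle|\le s$.

2) Write $u=cx+z$, and use an eigenbasis of $H$, with eigenvalues $h_j$. By (8),
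$$\langle v,u\rangle-c\operatorname{sgn}a=\sum_jg_jz_j\,\frac{|a|-|h_j|}{|a||h_j|},\qquad(h_j-a)z_j=-cg_j.$$
The $j$th term has absolute value at most $|c|g_j^2/(|a||h_j|)$. If $a$ and $h_j$ are both negative, it equals $-cg_j^2/(|a||h_j|)$. Both claims follow.

3) Put $\zeta=\sum g_j^2/(h_j-id)$. Then $|\zeta|\le s$ and $\operatorname{Im}\zeta\ge0$. By (7), the operator $A-\rho-id$ maps $x-(H-id)^{-1}g$ to $-(id+\zeta)x$. Hence
$$x^T(A-\rho)(A-\rho-id)^{-1}x=\frac{\zeta}{id+\zeta}.$$
The right side has modulus at most $s/d$. The real part of the left side is at least half of the squared norm in question.

4) By (7), $(A-\rho)(x-H^{-1}g)$ is a multiple of $x$. Moreover $\|H^{-1}g\|=\|v\|$. ∎

The next lemma is an integral version of the fact that $k$ points have a well-separated pair decomposition of size $O(k)$ [7].

**Lemma 0.13.** *For a set of $k\ge2$ real numbers, put*
$$\chi(t)=\max_{a\ne b}\frac{|a-b|}{(t-a)^2+(t-b)^2},$$
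*where $a,b$ run over the set. Then $\int_{\mathbb R}\chi\le12k$.*

*Proof.* Let $a,a'$ be a closest pair, at distance $d$. The term of this pair has integral $\pi$. For any other point $b$, put $z=(t-a,t-b)$ and $z'=(t-a',t-b)$. The terms of $(a,b)$ and $(a',b)$ differ by at most
$$\sqrt2\,\Big|\frac z{|z|^2}-\frac{z'}{|z'|^2}\Big|=\frac{\sqrt2\,d}{|z||z'|}\le\frac d{\sqrt2}\sum_{e\in\{a,a'\}}\frac1{\max\{(t-e)^2,d^2/2\}}.$$
The right side is independent of $b$ and has integral $8$. So deleting $a$ lowers $\int\chi$ by at most $8+\pi$, and the lemma follows by induction. ∎

**Theorem 0.14.** *Let $\delta_0=0$.*

*1) There is $\kappa$, depending only on $r$ and $\gamma$, with the following property. If $A$ has $k$ distinct eigenvalues, then for almost every $x_0$ and all $n$,*
$$f(x_n)-\min f\le2^{\kappa k-n/2}\,\frac{f(x_0)-\min f}{\|\Pi x_0\|}.$$

*2) For each $m\ge2$ there is a non-empty open set of pairs $(A,x_0)$ such that the component of $x_0$ in the lowest eigenspace has norm greater than $1/2$, and*
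$$f(x_{m-2})-\min f>\tfrac12\big(f(x_0)-\min f\big).$$

*Proof.* Call an orbit *regular* if every $H_n$ is invertible and no $\rho_n$ is an eigenvalue. When $A$ has simple eigenvalues, almost every orbit is regular by Theorem 0.8.

This extends to any $A$. Almost every $x_0$ has a non-zero component in each eigenspace. The restriction of $A$ to $\mathcal K$ is then the diagonal matrix of its $k$ distinct eigenvalues, and $x_0$ corresponds to the vector of the norms of its components. That vector has an absolutely continuous distribution on $S^{k-1}$, so the simple case applies.

1) Fix a regular orbit for which $\Pi$ belongs to the smallest eigenvalue. Put $Q=1+r^2/4$ and $w_*=\min\{1,\gamma r/2\}$. Call a step *long* if $\|w\|\ge w_*$, and *short* otherwise. Every step with $\lambda<1$ is long. We will show that there are $O(k)$ long steps.

Choose $0<\nu<1/2$ with $\theta=(1+\nu)/\sqrt{1+w_*^2}<1$, and put $\xi_*=w_*/(24\sqrt Q)$. Choose $K\ge4/w_*$ and an integer $N$ such that
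$$\frac{2Q}{K\xi_*^2}+\frac QK\le\nu,\qquad\theta^N<\xi_*.$$
These constants depend only on $r$ and $\gamma$.

Let step $n$ be long. Let $I_n=[\rho_{n+N},\rho_n]$, and let $\ell$ be its length. Let $\Lambda$ be the set of eigenvalues at distance at most $K\ell$ from $I_n$, and let $D$ be its diameter.

**Claim.** $\Lambda$ is non-empty and $\operatorname{dist}(I_n,\Lambda)<KD$.

Suppose not. Let $\xi_i$ be the norm of the component of $x_i$ along the eigenvalues outside $\Lambda$. We prove two implications for $n\le i<n+N$.

*(i) If step $i$ is long, then $\xi_i\ge w_*/12$.*

This is clear if $\Lambda$ is empty. Otherwise choose $a\in\Lambda$ and put $y=(a-\rho_i)(A-\rho_i)^{-1}x_i$. The factor $(a-\rho_i)/(b-\rho_i)$ is within $1/K$ of $1$ for $b\in\Lambda$, and has modulus at most $2$ for the other eigenvalues $b$. By part 4 of Lemma 0.12,
$$\frac{w_*}2\le\frac{\|v_i\|}{\sqrt{1+\|v_i\|^2}}\le\|y-x_i\|\le\frac1K+3\xi_i.$$
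This proves (i).

*(ii) If $\xi_i\ge\xi_*$, then step $i$ is long and $\xi_i/(2\sqrt Q)\le\xi_{i+1}\le\theta\xi_i$.*

Part 1 of Lemma 0.12 gives $\lambda_is_i\le Q\ell$. Part 3, with $d=K\ell$, then gives $\lambda_i\xi_i^2\le2Q/K$. Hence $\lambda_i+Q/K\le\nu$, and in particular the step is long. By part 2, the component of $w_i$ outside $\Lambda$ has norm at most $(\lambda_i+Q/K)\xi_i\le\nu\xi_i$. Since $1+w_*^2\le1+\|w_i\|^2\le Q$, the bounds on $\xi_{i+1}$ follow.

Together, (i) and (ii) show that a long step $i$ has $\xi_{i+1}\ge\xi_*$. By induction all $N$ steps are long, and $\xi_*\le\xi_{n+N}\le\theta^N$. This contradiction proves the Claim.

By the Claim, $0<D\le3K\ell$. So $I_n$ contains an interval of length $D/(3K)$ whose points are within $3KD$ of both extreme points of $\Lambda$. With $\chi$ formed from the eigenvalues of $A$, this gives $\int_{I_n}\chi\ge1/(54K^3)$. Almost every real number lies in at most $N$ of the intervals $I_n$. By Lemma 0.13, there are at most $648K^3Nk$ long steps.

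Finally, consider $c_n/\mu_n$, in the notation of the proof of Theorem 0.11. By (9) and descent, a long step divides it by at most $\sqrt Q$. For a short step, $\lambda=1$ and $\|w\|<1$. Parts 1 and 2 of Lemma 0.12 then give
$$0<\mu_+\le\mu\Big(1-\frac s{2\mu}\Big),\qquad c_+\ge\sqrt2\,c\Big(1-\frac s{2\mu}\Big).$$
So a short step multiplies $c/\mu$ by at least $\sqrt2$. Since $c_n\le1$ and $c_0=\|\Pi x_0\|$, part 1 follows with $\kappa=324K^3N\log_2(2Q)$.

2) We use induction on $m$. Put $n=m-2$. We require in addition that, for every $i<n$, the Hessian $H_i$ is invertible, $\langle g_i,H_i^{-1}g_i\rangle<0$, and $\|v_i\|$ is none of the thresholds $\gamma_jr/2$. Together these conditions are open among matrices with simple eigenvalues. The case $m=2$ is trivial.

Given such a pair in dimension $m$, perturb $x_0$ so that its orbit is regular. Let $J$ be a small closed interval centred at $\rho_n$, containing no eigenvalue of $A$ and none of $\rho_0,\ldots,\rho_{n-1}$. Consider the matrix $A\oplus(a)$, with $a\in J$, and the initial point $(\sqrt{1-t^2}\,x_0,\,t)$.

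For $t=0$ the first $n$ steps are unchanged. By continuity, all the conditions persist for small $t>0$, uniformly in $a$. For $i<n$ we have $a<\rho_i$ and $\langle g_i,H_i^{-1}g_i\rangle<0$. So by part 2 of Lemma 0.12, the last coordinate of $x_n$ is positive when $t>0$.

For $t=0$, the new Hessian at $x_n$ is the direct sum of the old one and $a-\rho_n$. Hence, for $J$ and $t$ small, it has a single eigenvalue $h(a)$ near $0$. This eigenvalue is negative at the left end of $J$ and positive at the right end, and its unit eigenvector $z$ is close to $e_{m+1}$.

The number $\langle g_n,z\rangle$ tends to $0$ with $t$, uniformly in $a$. It is non-zero for $t>0$. Otherwise (7) would make $z$ an eigenvector of $A\oplus(a)$, hence equal to $e_{m+1}$, contradicting $z\perp x_n$.

Fix a small $t>0$, and let $a$ increase to the first zero of $h$. Then $\langle g_n,H_n^{-1}g_n\rangle\to-\infty$, $\|v_n\|\to\infty$ and $v_n/\|v_n\|\to\pm z$. By part 1 of Lemma 0.12,
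$$\rho_n-\rho_{n+1}\le\frac{3r}2\Big\langle g_n,\frac{v_n}{\|v_n\|}\Big\rangle\longrightarrow\frac{3r}2|\langle g_n,z\rangle|.$$
If $t$ was chosen small enough, we therefore keep $\mu_{n+1}>\mu_0/2$. Choosing $a$ close to that zero, with $\|v_n\|$ off the thresholds, completes the induction. ∎

## 0.6. Comparison with experiments

Theorem 0.11 predicts the limit, including its sign, from $A$ and $x_0$ alone. Here are its predictions for the three experiments on the sphere in [16], next to the points reported there after 10 steps. We have run no new experiments.

| Example in [16] | Predicted limit | Reported point (rounded) |
|---|---|---|
| 7′ | $(-1,1)/\sqrt2$ | $(-0.7067,\ 0.7075)$ |
| 8′ | $(-1,-2,2)/3$ | $(-0.3344,\ -0.6669,\ 0.6659)$ |
| 9′ | $(-2,11,10)/15$ | $(-0.1333,\ 0.7333,\ 0.6667)$ |

Those experiments use $r=\pi$, which is larger than $r_*$. By Theorem 0.9, this radius gives descent on every sphere, but not on any Grassmannian with $p,q\ge2$.

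## 0.7. Conclusions and open questions

The radius of a Strong local retraction was introduced so that the iteration is defined on any manifold. For eigenvalue problems it also does the work of a line search. On the sphere, every finite radius gives the same basins as the gradient flow, and an iteration bound free of spectral gaps. Three questions remain.

**Question 1.** Does the method still converge on Grassmannians for $r\ge r_*$, or can it have attracting cycles?

**Question 2.** Is there a gap-free bound like that of Theorem 0.14 on $Gr(p,m)$, polynomial in $m$?

**Question 3.** Is there a radius giving descent for all linear cost functions on flag manifolds or Stiefel manifolds?
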